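# Inpainting curvilinear singularities beyond the parabolic scale: optimal gap sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Labate and Rodriguez Ayllon showed that the $j$-th subband of a curvilinear singularity can be inpainted across a strip of half-width $h_j=o(2^{-\alpha j})$, with relative $L^2$ error tending to zero. The exponent $\alpha$ depends on the method, and their best value is $3/4$. We prove that $h_j\to0$ suffices for the same curves, frames and algorithms. This condition is also necessary, for strips below a fixed width whose axis meets the singularity. We then compare the error with the energy of the missing part, which is a much stricter test. For finitely many $C^{m+1}$ arcs crossing the strip transversally, $\ell^1$ minimization over shearlets of order $m$ passes this test when $h_j=o(2^{-2j/(m+1)})$, and a nonconvex fit does so with an explicit rate. Uniformly over this class, the gap size is optimal among all methods that tolerate polynomially small noise. For smooth transversal curves, every exponent $\alpha>0$ is therefore attainable.

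*Keywords:* Inpainting; $\ell^1$ minimization; Higher-order shearlets; Optimal recovery; Wavelets.

## 1. Introduction

Inpainting is the restoration of a part of an image that has been lost or covered. Some methods carry the visible structure into the hole by a variational principle [1]. Others look for a completion that is sparse in a multiscale system [5]. For both kinds, a basic question is how wide a hole can be filled.

King, Kutyniok and Zhuang [15] gave this question an asymptotic form. They split a line singularity into subbands $\mathcal T_j$, erased a strip of half-width $h_j$ from each, and asked when a reconstruction $R_j$ satisfies
$$\frac{\|R_j-\mathcal T_j\|_2}{\|\mathcal T_j\|_2}\to0\quad\text{as }j\to\infty. \tag{1}$$
Their analysis rests on cluster coherence [4]. Genzel and Kutyniok [9] varied the anisotropy of the frame and recovered a straight singularity across gaps shorter than the frame elements. Do, Levie and Kutyniok [3] added a texture to a locally straight edge.

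The work closest to ours is that of Guo, Labate and Rodriguez Ayllon [13], on smooth closed curves with nonvanishing curvature. With $\mathcal T_j$ at frequency $2^{2j}$, they obtained (1) for $h_j=o(2^{-\alpha j})$. For wavelets, $\alpha=2$ with $\ell^1$ minimization and $\alpha=1$ with thresholding. For shearlets, the two exponents are $1$ and $3/4$.

In this paper we improve these guarantees in two ways. First, we replace all four conditions by $h_j\to0$, which is optimal when the axis of the strip meets the singularity. The proof also shows that (1) is a weak test: it holds for gaps so wide that these algorithms leave them essentially empty. We therefore consider the stricter requirement
$$\frac{\|R_j-\mathcal T_j\|_{L^2(\mathcal M_{h_j})}}{\|\mathcal T_j\|_{L^2(\mathcal M_{h_j})}}\to0, \tag{2}$$
where $\mathcal M_{h_j}$ is the missing strip.

Second, we find the optimal gap size for (2) when the curves are of class $C^{m+1}$ and cross the strip transversally. A convex program over polynomially bent elements achieves (2) for $h_j=o(2^{-2j/(m+1)})$. No method that tolerates polynomially small noise does better uniformly over the class. The case $m=2$ already goes beyond the exponent $3/4$, and does so in the stricter sense.

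Bent elements are not new. They underlie bandelets [16], bendlets [17] and Taylorlets [7], and bandelets have been used for inpainting in practice [19]. We know of no earlier recovery guarantee of this kind for them.

Section 2 contains Theorems 1–4, and Section 3 collects the lemmas they need. Theorem 1, on wavelets and shearlets, is proved in Section 4. Theorems 2–4 are proved in Section 5.

### 1.1. Notation and basic definitions

We use $\hat f(\xi)=\int f(x)e^{-2\pi i\xi\cdot x}dx$, and we write $\lambda=2^{2j}$ throughout. The letters $C,c$ denote positive constants independent of $j$ and of the gap. We write $a\simeq b$ if $cb\le a\le Cb$. A quantity is *negligible* if it is at most $C_N\lambda^{-N}$ for every $N$. A sum of polynomially many uniformly negligible terms is negligible. In the proofs, $j$ is taken large.

For a Parseval frame $E=\{e_\mu\}$ of $L^2(\mathbb R^2)$, set
$$f_\mu=\langle f,e_\mu\rangle,\qquad \|f\|_E=\sum_\mu|f_\mu|\ \ge\ \|f\|_2 .$$

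### 1.2. Multiscale representations: wavelets, shearlets and higher-order shearlets

Let $\Phi$ and $\Psi$ be the Parseval frames of Meyer wavelets and of shearlets from [13, Section 1.2]; the construction of $\Psi$ is in [12]. Both use a smooth window $W$ supported in $Q=[-\frac12,\frac12]^2\setminus(-\frac1{16},\frac1{16})^2$, with $\sum_{i\in\mathbb Z}|W(4^{-i}\xi)|^2=1$ for $\xi\ne0$.

We need only the following consequences of the definitions. The coarsest shearlets are the integer translates of finitely many band-limited Schwartz functions. Every other element has a scale $i$, has spectrum in $4^iQ$, and has the form
$$e_\mu(x)=|\det \mathbf A|^{1/2}\,\theta(\mathbf Ax+k),\qquad k\in\mathbb Z^2. \tag{3}$$
The functions $\hat\theta$ have a common compact support and uniform bounds on each derivative.

* For wavelets, $\mathbf A=4^iI$ with $i\in\mathbb Z$, and $\hat\theta=W$.
* For shearlets of the first cone, $\mathbf A=\begin{pmatrix}4^i&\ell2^i\\0&2^i\end{pmatrix}$ with $|\ell|\le2^i$, and $|\eta_1|\ge c$ on the support of $\hat\theta(\eta)$. Boundary shearlets have the same form with $2\mathbf A$ in place of $\mathbf A$.
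* For the second cone, the two coordinates are exchanged.

We now define shearlets of order $m\ge1$. Fix a Schwartz function $\phi$ on $\mathbb R$ with $\hat\phi=1$ on $[-\frac12,\frac12]$ and $\operatorname{supp}\hat\phi\subset[-1,1]$. Let $\mathcal P_m$ be the set of polynomials of degree at most $m$ with coefficients in $\frac12\mathbb Z$. For $(p,q)\in\Gamma=\mathcal P_m\times\mathbb N_0$, put
$$b_{p,q}(s,t)=\phi(s-p(t))\cos\frac{\pi q(t+1)}2,\qquad (s,t)\in\Omega=\mathbb R\times[-1,1].$$
With $L_j=2^{-2j/(m+1)}$, the dictionary at scale $j$ consists of the functions
$$\psi_{j,p,q}(x)=\lambda\,b_{p,q}(\lambda x_1,x_2/L_j),\qquad |x_2|\le L_j .$$
The constant term of $p$ translates the element, the linear term shears it, and the higher terms bend it. For $m=1$, the elements have the size $2^{-2j}\times2^{-j}$ of ordinary shearlets.

## 2. Main results

### 2.1. Mathematical model of inpainting

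For a finite measure $\nu$, define $\nu_j$ by $\hat\nu_j(\xi)=W(\xi/\lambda)\hat\nu(\xi)$. Let $\mathcal M_h=\{x:|x_2|\le h\}$, and let $P_h$ denote multiplication by its indicator function. The observed part of an image $\mathcal T$ is
$$f_j=\mathcal T_j-P_{h_j}\mathcal T_j .$$

We begin with the model of [13]. Here $\mathcal T=g\,d\sigma$, where $\sigma$ is arclength on a simple closed smooth curve $S$ and $g\not\equiv0$ is smooth. For $E=\Phi$ or $E=\Psi$, the two reconstructions are
$$R_j^\ell\in\operatorname{argmin}\{\|f\|_E: f=f_j\text{ outside }\mathcal M_{h_j}\},\qquad R_j^\tau=\sum_{|\langle f_j,e_\mu\rangle|\ge\sigma_j}\langle f_j,e_\mu\rangle e_\mu .$$
The second is the output of [13, Algorithm 1] with threshold $\sigma_j\ge0$. A minimizer $R_j^\ell$ exists because $\|\cdot\|_E$ is weakly lower semicontinuous and dominates $\|\cdot\|_2$. Our statements apply to every minimizer.

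**Theorem 1.** *Suppose that the curvature of $S$ is nonzero at the points, if any, where $S$ is tangent to the $x_1$-axis. There is $h_0>0$ such that the following holds whenever $0<h_j\le h_0$. Let $R_j$ be $R_j^\ell$ or $R_j^\tau$, where $\sigma_j=o(1)$ for $E=\Phi$ and $\sigma_j=o(2^{j/2})$ for $E=\Psi$.*

*(i) We have $\|R_j-f_j\|_2=o(\|\mathcal T_j\|_2)$, and (1) holds if $h_j\to0$. If $g$ is nonzero at some point of $S$ on the $x_1$-axis, then (1) holds only if $h_j\to0$.*

*(ii) Suppose that $S$ is transversal to the axis and that $g$ is nonzero at a crossing. Let $h_j\ge2^{-\alpha j}$, with $\alpha<2$ for $E=\Phi$ and $\alpha<1$ for $E=\Psi$. Then the quotient in (2) tends to $1$ for $R_j^\ell$, and also for $R_j^\tau$ if $\sigma_j\le2^{-4j}$.*

For the remaining results we allow finite smoothness and several curves. Let $\mathcal T^{\varphi,g}$ be the image of the measure $g(u)\,du$ under $u\mapsto(\varphi(u),u)$. For $m,n,K\ge1$, the class $\mathcal C(m,n,K)$ consists of the measures
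$$\mathcal T=\mathcal T^0+\sum_{r=1}^n\mathcal T^{\varphi_r,g_r}$$
with the following properties.

* Each $\varphi_r$ is real, $\|\varphi_r\|_{C^{m+1}(\mathbb R)}\le K$, $\|g_r\|_{C^m(\mathbb R)}\le K$ and $\operatorname{supp}g_r\subset[-K,K]$.
* The measure $\mathcal T^0$ has total variation at most $K$ and compact support in $\{|x_2|\ge1/K\}$.

The arcs may cross or touch one another, even inside the gap. We say that $\mathcal T$ has a *simple crossing* if $g_1(0)\ne0$ and $\varphi_r(0)\ne\varphi_1(0)$ for $r\neq1$. In that case $\|P_h\mathcal T_j\|_2\simeq2^jh^{1/2}$ for small $h$ (Lemma 2). If the smooth curve $S$ is transversal to the axis, then $g\,d\sigma$ lies in such a class for every $m$.

We also allow noise. The data are now any $y_j$ with $\|y_j-f_j\|_{L^2(\mathbb R^2\setminus\mathcal M_{h_j})}\le\epsilon_j$, where $\epsilon_j\ge0$ is known. We fill the gap with $R_j=\sum c_{p,q}\psi_{j,p,q}$, where $c$ solves the basis pursuit problem [2]
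$$\min\|c\|_{\ell^1(\Gamma)}\quad\text{subject to}\quad\Big\|\sum c_{p,q}\psi_{j,p,q}-y_j\Big\|_{L^2(\mathcal M_{L_j}\setminus\mathcal M_{h_j})}\le\epsilon_j . \tag{4}$$

**Theorem 2.** *Let $h_j=o(2^{-2j/(m+1)})$ and $\epsilon_j=o(2^jL_j^{1/2})$. For large $j$, problem (4) has a solution, and every solution satisfies*
$$\|R_j-\mathcal T_j\|_{L^2(\mathcal M_{h_j})}=o(2^jh_j^{1/2}),$$
*uniformly over $\mathcal T\in\mathcal C(m,n,K)$ and over the data. In particular, (2) holds if $\mathcal T$ has a simple crossing.*

An explicit rate is obtained by keeping only $n$ bent terms. Let $\Sigma_{m,n}$ be the set of functions
$$\sum_{r=1}^n\sum_{i=0}^{m-1}x_2^i\,u_{r,i}(x_1-p_r(x_2)),$$
where $u_{r,i}\in L^2(\mathbb R)$ and each $p_r$ is a real polynomial of degree at most $m$.

**Theorem 3.** *Let $\mathcal T\in\mathcal C(m,n,K)$ and $2^{-2j}\le h_j\le1/(4K)$. Set $\omega_j=2^{2j}h_j^{m+1}\cdot2^jh_j^{1/2}$. Let $R_j\in\Sigma_{m,n}$ minimize the distance to $y_j$ in $L^2(\mathcal M_{2h_j}\setminus\mathcal M_{h_j})$, up to an additive error $\omega_j$. Then*
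$$\|R_j-\mathcal T_j\|_{L^2(\mathcal M_{h_j})}\le C(m,n,K)\,(\omega_j+\epsilon_j).$$

**Theorem 4.** *Let $\mathcal T\in\mathcal C(m,n,K)$ with $g_1(0)\ne0$, and let $K'>K$. There are $c,h_1>0$ with the following property. Given $\Delta,N>0$, for all large $j$ and all $h\in[2^{-(2-\Delta)j},h_1]$, there is $\widetilde{\mathcal T}\in\mathcal C(m,n,K')$ such that*
$$\|\widetilde{\mathcal T}_j-\mathcal T_j\|_{L^2(\mathbb R^2\setminus\mathcal M_h)}\le2^{-Nj},\qquad \|\widetilde{\mathcal T}_j-\mathcal T_j\|_{L^2(\mathcal M_h)}\ge c\min\{1,2^{2j}h^{m+1}\}\,2^jh^{1/2}.$$
*Hence, at noise level $2^{-Nj}$, every method has an error of at least half the last quantity on one of the two images.*

**Remark 1.** Theorem 1(i) weakens the hypotheses of Theorems 1–4 of [13]. It also uses the true projection onto the strip, whereas the shearlet $\ell^1$ theorem of [13] multiplies this projection by a factor $h_j^{\Delta_0}$. The thresholding case is the easy one. The main point is that $\ell^1$ minimizers cannot concentrate energy in the gap.

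It is noted in [13, Remark 1] that no negative result was available for wavelet $\ell^1$ minimization. Part (i) shows that there is none for (1) when $h_j\to0$. Part (ii) supplies one for (2).

**Remark 2.** Let $S$ be smooth and transversal to the axis, with $g\neq0$ at a crossing, and let $\alpha>0$. Choosing $m+1>2/\alpha$ in Theorem 2 gives (2) for $h_j\le2^{-\alpha j}$. With exact data, $2^{-2j}\le h_j\le2^{-\alpha j}$ and $m+1\ge(N+2)/\alpha$, Theorem 3 makes the quotient in (2) of order $O(2^{-Nj})$.

Theorem 4 shows that the gap condition in Theorem 2 cannot be weakened. It also shows that the term $\omega_j$ in Theorem 3 is optimal for $2^{-(2-\Delta)j}\le h_j\le L_j$. Some noise is necessary in such a lower bound, because $\mathcal T_j$ is band-limited and exact data determine it.

**Remark 3.** Theorems 2–4 require transversality. For a closed curve with nonvanishing curvature, this excludes only two positions of the horizontal axis. Problem (4) uses an infinite dictionary and penalizes synthesis coefficients, and we prove no rate for it. The fit in Theorem 3 is not convex and requires a bound $n$ for the number of arcs.

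## 3. Useful technical results

We have $\nu_j=\lambda^2\check W(\lambda\,\cdot)*\nu$, and $\check W$ is a Schwartz function. Minkowski's inequality therefore gives the following tail estimate.

**(T)** Let $\Delta>0$, and let $\nu$ have total variation at most $C$. Consider the points at distance at least $c\lambda^{-1+\Delta}$ from $\operatorname{supp}\nu$. The $L^1$ and $L^2$ norms of $\nu_j$ and of its derivatives over this set are negligible. The same is true over its intersection with any horizontal line.

**Lemma 1.** *Let $\|\varphi\|_{C^{m+1}},\|g\|_{C^m}\le K$, with $g$ compactly supported. Then*
$$\mathcal T^{\varphi,g}_j(x)=\lambda\,a\big(\lambda(x_1-\varphi(x_2)),x_2\big),$$
*where $a(\cdot,y)$ has spectrum in $[-\frac12,\frac12]$ and*
$$|\partial_s^i\partial_y^ka(s,y)|\le C(i,N,m,K)\,(1+|s|)^{-N},\qquad 0\le k\le m. \tag{5}$$
*If $g(y_0)\ne0$, then for large $j$ and all $y$ in a fixed neighborhood of $y_0$,*
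$$\|a(\cdot,y)\|_2^2\ge\int\xi^2|\hat a(\xi,y)|^2d\xi\ge c. \tag{6}$$

**Proof.** The substitution $u=x_2-v/\lambda$ gives
$$a(s,y)=\int\check W\big(s+\kappa(y,v),v\big)\,g(y-v/\lambda)\,dv,\qquad \kappa(y,v)=v\int_0^1\varphi'(y-tv/\lambda)\,dt .$$
The statement on the spectrum follows from the support of $W$. Since $|\partial_y^k\kappa|\le K|v|$ for $k\le m$, we obtain (5).

Next, $\kappa=v\varphi'(y)+O(v^2/\lambda)$. Taking the Fourier transform in $s$ yields
$$\hat a(\xi,y)=g(y)\,W(\xi,-\varphi'(y)\xi)+O(\lambda^{-1}).$$
The window $W$ does not vanish identically on any line through the origin, because $\sum_i|W(4^{-i}\cdot)|^2=1$. By continuity in $y$, this proves (6). $\square$

**Lemma 2.** *(a) Let $\mathcal T=g\,d\sigma$, and let $\nu=\chi\mathcal T$ with $|\chi|\le1$. Then $\|\nu_j\|_2^2\le C\lambda\,|\nu|(\mathbb R^2)$.*

*(b) Let $\mathcal T=g\,d\sigma$, let $g(z)\ne0$, and let $\mathcal O$ be a neighborhood of $z$. Then $\|\mathcal T_j\|_{L^2(\mathcal O)}\ge c\lambda^{1/2}$ for large $j$. In particular, $\|\mathcal T_j\|_2\simeq\lambda^{1/2}$.*

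*(c) If $\mathcal T\in\mathcal C(m,n,K)$ has a simple crossing, then $\|P_h\mathcal T_j\|_2\simeq(\lambda h)^{1/2}$ for large $j$ and all $h$ below a fixed bound.*

**Proof.** A disc of radius $\rho$ contains a length at most $C\rho$ of $S$. Hence $\|\nu_j\|_\infty\le C\lambda$. Also $\|\nu_j\|_1\le C|\nu|(\mathbb R^2)$, and (a) follows.

For (b), $\mathcal T$ agrees near $z$ with a measure $\mathcal T^{\varphi,g}$, after exchanging the coordinates if necessary. The difference contributes negligibly near $z$, by (T). By (5) and (6), each row close to $z$ carries energy at least $c\lambda$ in $\mathcal O$.

The same argument at $(\varphi_1(0),0)$ gives the lower bound in (c). The upper bound follows from (5) and (T). $\square$

**Lemma 3.** *For $E=\Phi$ or $\Psi$ and every Schwartz function $f$, we have $\|f\|_E\le C(\|f\|_1+\|\nabla^2f\|_1)$.*

**Proof.** By (3), the sum of $|e_\mu(x)|$ over scale $i$ is at most $C4^i$ for wavelets and $C4^{5i/4}$ for shearlets. In the coefficients of scale $i$, we may replace $f$ by a smooth band-pass version of it. This version has $L^1$ norm at most $C\min\{\|f\|_1,4^{-2i}\|\nabla^2f\|_1\}$. Now sum over $i$. The coarsest shearlets contribute at most $C\|f\|_1$. $\square$

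The next lemma is proved in Appendix A. For linear phases it is a form of Turán's inequality; see [20]. No bound or separation is imposed on the phases.

**Lemma 4.** *Let $u(t)=\sum_{r=1}^nA_r(t)e^{iP_r(t)}$, where the $A_r$ are complex polynomials and the $P_r$ are real polynomials, all of degree at most $m$. Then*
$$\|u\|_{L^2(-2,2)}\le C(m,n)\,\|u\|_{L^2(1,2)} .$$

## 4. Inpainting using wavelets and shearlets

We treat both frames together. Let $\delta=\lambda^{-1}$ for wavelets and $\delta=\lambda^{-1/2}$ for shearlets, so that $\delta$ is the length of the frame elements. Write $h=h_j$ and $B=\lambda^\Delta$, where $0<\Delta<1/100$ is fixed.

Let $\gamma$ parametrize $S$ by arclength, and choose equally spaced parameters $u_r$ with spacing between $\delta/2$ and $\delta$. Take a smooth partition of unity whose $r$-th function is supported in $|u-u_r|\le\delta$ and has $i$-th derivative $O(\delta^{-i})$. It splits $\mathcal T$ into $O(1/\delta)$ pieces $\mathcal T^r$.

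Let $G_r$ be the matrix with columns $\delta\gamma'(u_r)$ and $\lambda^{-1}\gamma'(u_r)^\perp$, and consider the ellipse
$$Z_r=\{\gamma(u_r)+G_ry:\ |y|\le B^3\}.$$
Call $r$ *inner* if $Z_r\subset\mathcal M_h$, *outer* if $Z_r\cap\mathcal M_h=\emptyset$, and *critical* otherwise. Let $J$ be the number of critical indices.

### 4.1. Proof of Theorem 1

We use three propositions, whose proofs are given in Section 4.1.1.

**Proposition 1.** *For each $r$, there are a set $\Lambda_r$ of at most $CB^3$ frame indices and a smooth function $\chi_r$ supported in $Z_r$ such that:*

*(a) $\|\mathcal T_j^r\|_E\le C(\lambda\delta)^{1/2}$, and $\sum_{\mu\notin\Lambda_r}|\langle\mathcal T_j^r,e_\mu\rangle|$ is negligible;*

*(b) $\|e_\mu\|_{L^2(\mathbb R^2\setminus Z_r)}$ is negligible for $\mu\in\Lambda_r$;*

*(c) $\|(1-\chi_r)\mathcal T_j^r\|_E$ is negligible.*

**Proposition 2.** *There is $h_0>0$ such that, for $h\le h_0$, we have $J\le CB^3$ if $E=\Psi$ or if $S$ is transversal to the axis. In the remaining case, $J\le CB^3(h+\lambda^{-1})^{-1/2}$.*

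We compare the reconstructions with the function
$$U=\mathcal T_j-\sum_{r\text{ inner}}\chi_r\mathcal T_j^r ,$$
which equals $f_j$ outside the strip.

**Proposition 3.** *Let $E=\Phi$, $h\le\lambda^{-5/6}$ and $v=R_j^\ell-U$. Then*
$$\sup_\mu|v_\mu|\le C\lambda^{1/3}+C\lambda^{-1/12}\|v\|_\Phi .$$

By Proposition 1(c), $U$ is the sum of the outer and critical pieces $\mathcal T_j^r$, up to a term that is negligible in $\|\cdot\|_E$. The outer pieces are negligible in $L^2(\mathcal M_h)$. Since $U-f_j=P_hU$, Lemma 2(a) and Proposition 1(a) give
$$\|U-f_j\|_2\le C\big(\lambda\delta(J+1)\big)^{1/2},\qquad \|U\|_E\le C(\lambda/\delta)^{1/2}. \tag{7}$$
By Proposition 2, the first bound is always $O(B^{3/2}\lambda^{1/4})=o(\lambda^{1/2})$.

*Thresholding.* We have $\min\{|a+b|,\sigma\}\le|a|+(\sigma|b|)^{1/2}$ for all $a,b\in\mathbb C$. The Parseval property therefore gives
$$\|R_j^\tau-f_j\|_2\le\Big(\sum_\mu\min\{|\langle f_j,e_\mu\rangle|,\sigma_j\}^2\Big)^{1/2}\le\|f_j-U\|_2+(\sigma_j\|U\|_E)^{1/2}. \tag{8}$$
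The assumption on the threshold is $\sigma_j=o((\lambda\delta)^{1/2})$. By (7), the right side of (8) is $o(\lambda^{1/2})$.

*$\ell^1$ minimization.* The function $v=R_j^\ell-U$ is supported in $\mathcal M_h$, and $\|U+v\|_E\le\|U\|_E$. Let $\Lambda$ be the union of the sets $\Lambda_r$ over the outer indices. As in [4, 15], the triangle inequality gives
$$\|v\|_E\le2\sum_{\mu\in\Lambda}|v_\mu|+2\sum_{\mu\notin\Lambda}|U_\mu| .$$
The first sum is at most $\|v\|_2\sum_{\mu\in\Lambda}\|P_he_\mu\|_2$. By Proposition 1(b), this is at most $\frac14\|v\|_E$. By Proposition 1(a) and (c), the second sum is at most $C(\lambda\delta)^{1/2}(J+1)$. Therefore
$$\|v\|_2\le\|v\|_E\le C(\lambda\delta)^{1/2}(J+1). \tag{9}$$

For shearlets, this bound is $O(B^3\lambda^{1/4})$. For wavelets with $h>\lambda^{-5/6}$, it is $O(B^3\lambda^{5/12})$. For wavelets with $h\le\lambda^{-5/6}$, it gives $\|v\|_\Phi\le CB^3\lambda^{1/2}$, and then Proposition 3 yields
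$$\|v\|_2^2\le\|v\|_\Phi\sup_\mu|v_\mu|\le CB^6\lambda^{11/12}.$$
In every case $\|v\|_2=o(\lambda^{1/2})$. By (7), $\|R_j^\ell-f_j\|_2=o(\lambda^{1/2})$.

*Conclusion.* Since $\|\mathcal T_j\|_2\simeq\lambda^{1/2}$, we have proved the first assertion of (i). It follows that (1) is equivalent to $\|P_{h_j}\mathcal T_j\|_2=o(\lambda^{1/2})$.

Suppose $h_j\to0$. The curve meets the axis in finitely many points, so the part of $\mathcal T$ in $\mathcal M_{h_j+\lambda^{-1/2}}$ has total variation $o(1)$. Apply Lemma 2(a) to this part and (T) to the rest. This gives $\|P_{h_j}\mathcal T_j\|_2=o(\lambda^{1/2})$.

Conversely, suppose that $h_j\ge c$ along a subsequence and that $g\ne0$ at a point of the axis. Lemma 2(b) then gives $\|P_{h_j}\mathcal T_j\|_2\ge c\lambda^{1/2}$ along this subsequence. This completes the proof of (i).

Under the assumptions of (ii), we have $J\le CB^3$. Estimates (7)–(9) and Lemma 2(c) give
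$$\frac{\|R_j-f_j\|_2}{\|P_h\mathcal T_j\|_2}\le CB^3(\delta/h)^{1/2}.$$
This tends to zero if $\Delta$ is small enough. Since $f_j=0$ in the gap, (ii) follows. $\square$

#### 4.1.1. Proofs of Propositions 1–3

**Proof of Proposition 1.** The coefficient estimate is of the standard type for parabolic systems; compare [11]. Only the scales $i$ with $|i-j|\le1$ contribute. At these scales, $\|\mathbf A\|\le C\lambda$ and $|\det\mathbf A|\simeq\lambda/\delta$.

Move the filter $W(\cdot/\lambda)$ onto $e_\mu$. This replaces $\theta$ in (3) by a function $\tilde\theta$ with the same uniform properties. Hence
$$|\langle\mathcal T_j^r,e_\mu\rangle|\le C(\lambda\delta)^{1/2}|I|,\qquad I=\int\tilde\theta(z(t))\,\tilde g(t)\,dt,\qquad z(t)=\mathbf A\gamma(u_r+\delta t)+k .$$
Here $\tilde g$ is supported in $[-1,1]$ and has uniformly bounded derivatives. The derivatives of $z$ of order at least two are uniformly bounded, because $\lambda\delta^2\le1$.

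Put $X=|z(0)|$ and $Y=|z'(0)|$. Since $|z(t)-z(0)|\le Y+C$, the decay of $\tilde\theta$ gives
$$|I|\le C_N(1+Y)^N(1+X)^{-N}.$$
We claim that also $|I|\le C_N(1+Y)^{-N}$. For wavelets, $Y\le C$ and there is nothing to prove.

For shearlets of the first cone, $|z_2'|\le C$, while $|\eta_1|\ge c$ on the spectrum of $\tilde\theta$. When $Y$ is large, the phase $\eta\cdot z(t)$ thus has derivative at least $cY$ in modulus, and its higher derivatives are bounded. Write $\tilde\theta$ as a Fourier integral and integrate by parts in $t$ to obtain the claim. The second cone is symmetric.

The geometric mean of the two bounds, taken with exponents $2N$ and $4N$, gives
$$|\langle\mathcal T_j^r,e_\mu\rangle|\le C_N(\lambda\delta)^{1/2}(1+X)^{-N}(1+Y)^{-N}. \tag{10}$$

For $Y_0\ge1$, at most $CY_0$ of the relevant matrices $\mathbf A$ have $Y\le Y_0$. This is clear for wavelets. In the first cone, $Y\ge c\,|2^i\gamma_1'(u_r)+\ell\gamma_2'(u_r)|$. If $|\gamma_2'(u_r)|\ge\frac12$, this confines $\ell$ to an interval of length $CY_0$. Otherwise $Y\ge c2^i$ for all of the $O(2^i)$ values of $\ell$, and the count follows again.

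Let $\Lambda_r$ consist of the indices of these three scales with $X,Y\le B$. Then $\#\Lambda_r\le CB^3$. Summing (10) over $k$ and then over $\mathbf A$ proves (a).

For $\mu\in\Lambda_r$, the matrix $\mathbf AG_r$ has norm at most $CB$ and determinant of modulus $\simeq1$. Its inverse therefore has norm at most $CB$. Consequently $|\mathbf Ax+k|\ge cB^2-B$ for $x\notin Z_r$, and (b) follows from (3).

Finally, let $\chi$ be smooth, supported in the unit disc and equal to $1$ on the disc of radius $\frac12$. Set $\chi_r(x)=\chi(B^{-3}G_r^{-1}(x-\gamma(u_r)))$. Since $\delta^2\le1/\lambda$, the support of $\mathcal T^r$ lies in $\{\gamma(u_r)+G_ry:|y|\le C\}$. Its distance from the support of $1-\chi_r$ is thus at least $cB^3/\lambda$. The derivatives of $\chi_r$ are bounded by powers of $\lambda$, so (c) follows from (T) and Lemma 3. $\square$

**Proof of Proposition 2.** If $r$ is critical, then $Z_r$ meets one of the lines $x_2=\pm h$. Hence
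$$\big||\gamma_2(u_r)|-h\big|\le B^3\big(\delta|\gamma_2'(u_r)|+\lambda^{-1}\big). \tag{11}$$
The function $\gamma_2$ has finitely many zeros, each of order one or two. For small $h_0$, every critical $u_r$ lies in a small neighborhood of one of them.

Near a simple zero, (11) confines $u_r$ to two intervals of length $CB^3\delta$. These contain $O(B^3)$ of the points.

Near a double zero, choose a smooth coordinate $y$ in which $|\gamma_2|=y^2$. Then (11) implies
$$\big||y|-\sqrt h\big|\,\big(|y|+\sqrt h\big)\le CB^3\big(\delta|y|+\lambda^{-1}\big),$$
and therefore
$$\big||y|-\sqrt h\big|\le CB^3\big(\delta+\lambda^{-1}(h+\lambda^{-1})^{-1/2}\big).$$
This allows at most $CB^3\big(1+(\lambda\delta)^{-1}(h+\lambda^{-1})^{-1/2}\big)$ points. Substituting the two values of $\delta$ completes the proof. $\square$

**Proof of Proposition 3.** We localize the minimality condition, as in Caccioppoli's inequality. Write $R=R_j^\ell$ and $\rho=\lambda^{-2/3}$. A wavelet of frequency $a=4^i$ has the form $e_\mu=a\check W(a(\cdot-x_\mu))$, with $x_\mu\in a^{-1}\mathbb Z^2$.

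Choose a Schwartz function $w_0$ with $0\le w_0\le1$, $w_0(0)=1$ and spectrum in $[-\frac1{32},\frac1{32}]^2$. Fix an index $\mu_0$, and set
$$w=w_0\big((\cdot-x_{\mu_0})/\rho\big),\qquad w_\mu=w(x_\mu),\qquad \zeta_\mu=\langle v,(w-w_\mu)e_\mu\rangle .$$
The function $R-wv$ is feasible, and its coefficients are $(1-w_\mu)R_\mu+w_\mu U_\mu-\zeta_\mu$. Minimality of $R$ gives $\sum w_\mu|R_\mu|\le\sum w_\mu|U_\mu|+\sum|\zeta_\mu|$. Hence
$$|v_{\mu_0}|\le2\sum_\mu w_\mu|U_\mu|+\sum_\mu|\zeta_\mu| . \tag{12}$$

By (10) and the decay of $w$,
$$\sum_\mu w_\mu|U_\mu|\le C+C\sum_r\big(1+|\gamma(u_r)-x_{\mu_0}|/\rho\big)^{-2}\le C\rho\lambda=C\lambda^{1/3}.$$
Here we used that a disc of radius $t\ge1/\lambda$ contains at most $Ct\lambda$ of the points $\gamma(u_r)$.

To estimate the $\zeta_\mu$, note that $\|\partial_2e_\mu\|_1$ is a constant. Expanding $v$ in the frame gives $\|\partial_2v\|_1\le C\|v\|_\Phi$. Since $v$ vanishes outside the strip, it follows that $\|v\|_1\le Ch\|v\|_\Phi$. Moreover, the sum of $|w(x)-w_\mu|\,|e_\mu(x)|$ over the wavelets of frequency $a$ is at most $C\min\{a,1/\rho\}$.

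If $a>1/\rho$, then $(w-w_\mu)e_\mu$ has spectrum in $\{a/32\le|\xi|_\infty\le a\}$. In the definition of $\zeta_\mu$, we may then replace $v$ by the part of its frame expansion at frequencies $\simeq a$. That part has $L^1$ norm at most $Ca^{-1}\|v\|_\Phi$. Summing over $a=4^i$, we obtain
$$\sum_\mu|\zeta_\mu|\le C\|v\|_\Phi\Big(\sum_{a\le1/\rho}ah+\sum_{a>1/\rho}\rho^{-1}\min\{h,a^{-1}\}\Big)\le C(h/\rho)^{1/2}\|v\|_\Phi .$$
In the last step we used $\min\{h,a^{-1}\}\le(h/a)^{1/2}$ and $h\le\rho$. Since $h/\rho\le\lambda^{-1/6}$, the proposition follows from (12). $\square$

## 5. Inpainting using higher-order shearlets

In this section, $a_r$ denotes the function that Lemma 1 associates with $\mathcal T^{\varphi_r,g_r}$.

### 5.1. Proof of Theorem 2 ($\ell^1$ minimization)

The dictionary is highly coherent, so we replace the coherence argument of [13, 15] by a compactness argument. It combines a profile decomposition in the spirit of Lions [18] with the weak* Kadec–Klee property of $\ell^1$. The latter is a familiar tool in sparse regularization [10].

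Write $L=L_j$, and rescale the image by
$$F_j(s,t)=\lambda^{-1}\mathcal T_j(s/\lambda,Lt),\qquad(s,t)\in\Omega .$$
For $c\in\ell^1(\Gamma)$ and $F\in L^2(\Omega)$, define
$$Dc=\sum c_{p,q}b_{p,q},\qquad \|F\|_*=\operatorname*{ess\,sup}_{|t|\le1}\|F(\cdot,t)\|_{L^2(\mathbb R)},\qquad \mathcal N(F)=\inf\{\|c\|_1:Dc=F\}.$$
Then $\|Dc\|_*\le\|\phi\|_2\|c\|_1$.

For $P\in\mathcal P_m$, let $(\tau_Pc)_{p,q}=c_{p-P,q}$ and $\tau_PF(s,t)=F(s-P(t),t)$. These maps are isometries, and $D\tau_P=\tau_PD$. We write $P\to\infty$ when $P$ leaves every finite subset of $\mathcal P_m$.

If $p\to\infty$, the set $\{t\in[-1,1]:|p(t)|\le M\}$ has measure tending to zero for each $M$. To see this, normalize $p$ and pass to a subsequence converging to a nonzero polynomial. Hence $b_{p,q}\to0$ in $L^2_{\rm loc}$, uniformly in $q$. For fixed $p$, the Riemann–Lebesgue lemma gives $b_{p,q}\rightharpoonup0$ as $q\to\infty$.

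Thus $(\langle b_{p,q},F\rangle)_{p,q}\in c_0(\Gamma)$ for each $F\in L^2(\Omega)$. This has the following consequence.

**(W)** If $c_j$ is bounded in $\ell^1$ and converges to $c$ in each coordinate, then $Dc_j\rightharpoonup Dc$ in $L^2(\Omega)$.

**Proposition 4.** *There is a compact set $\mathcal K\subset\ell^1(\Gamma)$, depending only on $m$ and $K$, such that for large $j$ and every $\mathcal T\in\mathcal C(m,n,K)$,*
$$F_j=D\Big(\sum_{r=1}^n\tau_{P_{j,r}}u_{j,r}+z_j\Big),\qquad P_{j,r}\in\mathcal P_m,\quad u_{j,r}\in\mathcal K,\quad\|z_j\|_1\le C/\lambda .$$

**Proposition 5.** *Let $(F_j)$ be any sequence of the form in Proposition 4. Suppose that $\|c_j\|_1\le\mathcal N(F_j)$ and $\|Dc_j-F_j\|_{L^2(\Omega)}\to0$. Then $\|Dc_j-F_j\|_*\to0$.*

We first deduce the theorem. The image $\mathcal T$ is allowed to vary with $j$, which gives the asserted uniformity.

Every $c$ with $Dc=F_j$ is feasible for (4), and such a $c$ exists by Proposition 4. By (W) and weak* compactness, (4) has a solution $c_j$. Any solution satisfies $\|c_j\|_1\le\mathcal N(F_j)\le C$, so $\|Dc_j-F_j\|_*\le C$. Using the constraint where $|t|>h_j/L$ and this bound elsewhere, we obtain
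$$\|Dc_j-F_j\|_{L^2(\Omega)}\le2\epsilon_j(\lambda L)^{-1/2}+C(h_j/L)^{1/2}\to0 .$$
Proposition 5 now gives
$$\|R_j-\mathcal T_j\|_{L^2(\mathcal M_{h_j})}\le(2\lambda h_j)^{1/2}\,\|Dc_j-F_j\|_*=o\big((\lambda h_j)^{1/2}\big).$$
The last assertion of the theorem follows from Lemma 2(c). $\square$

#### 5.1.1. Proofs of Propositions 4 and 5

**Proof of Proposition 4.** Let $G(s,t)$ be $C^1$ in $t$, and suppose that each $G(\cdot,t)$ is a Schwartz function with spectrum in $[-\frac12,\frac12]$. Poisson summation gives
$$G(s,t)=\tfrac12\sum_{k\in\frac12\mathbb Z}G(k,t)\,\phi(s-k).$$
Expand each $\frac12G(k,\cdot)$ in the cosines $\cos(\pi q(t+1)/2)$. Integration by parts and Bessel's inequality show that the coefficients $u_{k,q}$ satisfy
$$\sum_q(1+q)^2|u_{k,q}|^2\le C\|G(k,\cdot)\|_{C^1[-1,1]}^2 . \tag{13}$$
If the norms $\|G(k,\cdot)\|_{C^1}$ are summable in $k$, then $G=Du$, where $u$ is supported on the constant polynomials $p=k$. By the Cauchy–Schwarz inequality, $\|u\|_1\le C\sum_k\|G(k,\cdot)\|_{C^1}$.

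Take the Taylor polynomial of degree $m$ of $t\mapsto\lambda\varphi_r(Lt)$ at $0$, and round its coefficients to $\frac12\mathbb Z$. Call the result $P_{j,r}$. Since $\lambda L^{m+1}=1$, the difference $d(t)=\lambda\varphi_r(Lt)-P_{j,r}(t)$ is bounded in $C^1[-1,1]$.

The contribution of the $r$-th arc to $F_j$ is $\tau_{P_{j,r}}G$, where $G(s,t)=a_r(s-d(t),Lt)$. By (5), the right side of (13) is at most $C(1+|k|)^{-4}$. The sequences that obey this bound form a compact subset $\mathcal K$ of $\ell^1$, because their tails in $k$ and in $q$ are uniformly small.

The contribution of $\mathcal T^0$ is
$$G(s,t)=\lambda\int\check W\big(s-\lambda y_1,\lambda(Lt-y_2)\big)\,d\mathcal T^0(y).$$
On the support of $\mathcal T^0$ we have $|Lt-y_2|\ge1/(2K)$. Hence
$$\|G(k,\cdot)\|_{C^1}\le C\lambda^{-1}\int(1+|k-\lambda y_1|)^{-2}\,d|\mathcal T^0|(y).$$
Summing over $k$ gives $G=Dz_j$ with $\|z_j\|_1\le C/\lambda$. $\square$

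**Proof of Proposition 5.** It suffices to show that every subsequence has a further subsequence along which the conclusion holds. We may therefore assume that each $u_{j,r}$ converges in $\ell^1$. We may also assume that each difference $P_{j,r}-P_{j,r'}$ is either independent of $j$ or tends to infinity. Merging the terms whose differences are independent of $j$, we obtain
$$F_j=\sum_{r=1}^{n'}\tau_{P_{j,r}}G_r+Dz_j',\qquad\|z_j'\|_1\to0. \tag{14}$$
Here each $G_r\in D(\ell^1)$ is fixed, and $P_{j,r}-P_{j,r'}\to\infty$ for $r\ne r'$.

The functional $\mathcal N$ is subadditive and invariant under $\tau_P$. Consequently
$$\|c_j\|_1\le\sum_r\mathcal N(G_r)+o(1). \tag{15}$$

After a further extraction, $\tau_{-P_{j,r}}c_j$ converges in each coordinate to some $c^r\in\ell^1$. By (W), we have $\tau_{-P_{j,r}}Dc_j\rightharpoonup Dc^r$. By (W) and (14), we have $\tau_{-P_{j,r}}F_j\rightharpoonup G_r$. The difference of these two sequences tends to zero in $L^2(\Omega)$, so $Dc^r=G_r$. In particular $\mathcal N(G_r)\le\|c^r\|_1$, and (15) gives
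$$\|c_j\|_1\le\sum_r\|c^r\|_1+o(1). \tag{16}$$

Given $\eta>0$, choose a finite set $\Gamma_0\subset\Gamma$ with $\sum_r\|c^r\|_{\ell^1(\Gamma\setminus\Gamma_0)}<\eta$. For large $j$, the translates $\Gamma_0+(P_{j,r},0)$ are disjoint. Let $\Gamma_j$ be their union, and put $\tilde c_j=\sum_r\tau_{P_{j,r}}c^r$.

On $\Gamma_j$, coordinatewise convergence shows that $c_j-\tilde c_j$ has norm at most $\eta+o(1)$. It also shows that $c_j$ has norm at least $\sum_r\|c^r\|_1-\eta-o(1)$ there. By (16), $c_j$ has norm at most $\eta+o(1)$ outside $\Gamma_j$, where $\tilde c_j$ has norm at most $\eta$.

Thus $\|c_j-\tilde c_j\|_1\le3\eta+o(1)$. Since $\eta$ is arbitrary, $\|c_j-\tilde c_j\|_1\to0$. Finally, $Dc_j-F_j=D(c_j-\tilde c_j-z_j')$, which tends to zero in $\|\cdot\|_*$. $\square$

### 5.2. Proof of Theorem 3 ($n$-term fitting)

Write $h=h_j$ and $\mathcal A=\mathcal M_{2h}\setminus\mathcal M_h$. Let $p_r$ be the Taylor polynomial of degree $m$ of $\varphi_r$ at $0$, and define
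$$V(x)=\lambda\sum_{r=1}^n\sum_{i=0}^{m-1}\frac{x_2^i}{i!}\,(\partial_y^ia_r)\big(\lambda(x_1-p_r(x_2)),0\big).$$
Then $V\in\Sigma_{m,n}$. For $|x_2|\le2h$, we have $\lambda|\varphi_r(x_2)-p_r(x_2)|\le C\lambda h^{m+1}$. By (5), Taylor's formula in $y$, and (T) applied to $\mathcal T^0$,
$$\|(\mathcal T_j-V)(\cdot,x_2)\|_2\le C\lambda^{1/2}\big(\lambda h^{m+1}+h^m+\lambda^{-m}\big)\le C\lambda^{3/2}h^{m+1},$$
where the last step uses $h\ge1/\lambda$. Hence $\|\mathcal T_j-V\|_{L^2(\mathcal M_{2h})}\le C\omega_j$.

By the choice of $R_j$, it follows that
$$\|R_j-V\|_{L^2(\mathcal A)}\le2\|V-y_j\|_{L^2(\mathcal A)}+\omega_j\le C\omega_j+2\epsilon_j .$$

The function $R_j-V$ belongs to $\Sigma_{m,2n}$. Take its Fourier transform in $x_1$ and set $x_2=ht$. For almost every frequency $\xi$, the result is a function of $t$ of the kind in Lemma 4, with $2n$ terms and phases $-2\pi\xi$ times real polynomials. The constant in that lemma does not depend on $\xi$ or $h$. Squaring and integrating in $\xi$ gives
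$$\|R_j-V\|_{L^2(\mathcal M_{2h})}\le C\|R_j-V\|_{L^2(\mathcal A)} .$$
The theorem follows from the triangle inequality. $\square$

### 5.3. Proof of Theorem 4 (lower bound)

We use the usual two-point argument of optimal recovery. Fix $\vartheta\in C_c^\infty(-\frac12,\frac12)$ with $\vartheta=1$ on $[-\frac14,\frac14]$. Let $d=c_0\min\{h^{m+1},\lambda^{-1}\}$, where $0<c_0\le1$. Define $\widetilde{\mathcal T}$ by replacing $\varphi_1$ with
$$\tilde\varphi=\varphi_1+d\,\vartheta(\cdot/h).$$
For $h\le1$ we have $\|\tilde\varphi-\varphi_1\|_{C^{m+1}}\le Cc_0$. Hence $\widetilde{\mathcal T}\in\mathcal C(m,n,K')$ if $c_0$ is small.

The measure $\widetilde{\mathcal T}-\mathcal T$ is supported in $\mathcal M_{h/2}$, and $h\ge\lambda^{-1+\Delta/2}$. The first inequality therefore follows from (T).

The measures $\mathcal T^{\tilde\varphi,g_1}$ and $\mathcal T^{\varphi_1+d,g_1}$ agree on $\mathcal M_{h/4}$. By (T), up to a term that is negligible in $L^2(\mathcal M_{h/8})$,
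$$(\widetilde{\mathcal T}_j-\mathcal T_j)(x)=\mathcal T_j^{\varphi_1,g_1}(x_1-d,x_2)-\mathcal T_j^{\varphi_1,g_1}(x_1,x_2).$$
In the row $x_2=y$, the right side has squared norm
$$\lambda\int4\sin^2(\pi\lambda d\xi)\,|\hat a_1(\xi,y)|^2d\xi\ \ge\ 16\lambda(\lambda d)^2\int\xi^2|\hat a_1(\xi,y)|^2d\xi\ \ge\ c\lambda(\lambda d)^2 .$$
Here we used $\lambda d\le1$, $|\xi|\le\frac12$ and (6), which applies when $h_1$ is small. Integrating over $|y|\le h/8$ gives the lower bound $c\lambda d\,(\lambda h)^{1/2}$. This exceeds a fixed negative power of $\lambda$, so it absorbs the negligible term. The second inequality follows.

At noise level $2^{-Nj}$, the function $f_j$ is admissible data for both images. The last assertion follows from the triangle inequality. $\square$

## Appendix A. Additional proofs

**Proof of Lemma 4.** We may assume that $P_r(0)=0$ for every $r$.

*Bounded phases.* We first show that, if the coefficients of the $P_r$ are bounded by $M$, then
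$$\max_{t\in\mathbb C,\,|t|\le4}|u(t)|\le C(m,n,M)\max_{t\in\mathbb C,\,|t|\le3}|u(t)| . \tag{17}$$
This is a doubling inequality of the kind proved by Fefferman and Narasimhan [6]. We include a proof by the ideal method; compare [8].

Let $z\in\mathbb C^k$ list the coefficients of all the $A_r$ and $P_r$. Then $u=\sum_{i\ge0}\alpha_i(z)t^i$, where the $\alpha_i$ are polynomials and the series converges locally uniformly on $\mathbb C^{k+1}$. By Hilbert's basis theorem, there is $i_0$ such that every $\alpha_i$ lies in the ideal generated by $\alpha_0,\dots,\alpha_{i_0}$.

By Cartan's theorems, a finitely generated ideal of entire functions on $\mathbb C^{k+1}$ is closed under locally uniform convergence [14, Chapters VI–VII]. Hence
$$u=\sum_{i\le i_0}\alpha_i(z)H_i(z,t)$$
with entire functions $H_i$. For bounded $z$, the left side of (17) is thus at most $C\max_{i\le i_0}|\alpha_i(z)|$, and Cauchy's estimates give (17). The bound on the $A_r$ is removed by homogeneity.

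*General phases.* Suppose that the lemma fails. Then there are nonzero functions $u_\nu$ of the given form with
$$\|u_\nu\|_{L^2(1,2)}\big/\|u_\nu\|_{L^2(-2,2)}\to0 .$$
Passing to a subsequence, we may assume that each difference of two phases is bounded or tends to infinity in norm. Group the terms accordingly:
$$u_\nu=\sum_le^{iQ_{\nu,l}}w_{\nu,l}.$$
Here $Q_{\nu,l}(0)=0$, each $w_{\nu,l}$ has bounded phases, and $\|Q_{\nu,l}-Q_{\nu,l'}\|\to\infty$ for $l\ne l'$.

Normalize so that $\max_l\max_{|t|\le3}|w_{\nu,l}(t)|=1$. Then $\|u_\nu\|_{L^2(-2,2)}\le C$, and so $\|u_\nu\|_{L^2(1,2)}\to0$. By (17) and Montel's theorem, we may assume that $w_{\nu,l}\to w_l$ uniformly on $|t|\le3$. The $w_l$ are holomorphic on $|t|<4$, and they are not all zero.

For $l\ne l'$, we may also assume that $(Q_{\nu,l}-Q_{\nu,l'})/\|Q_{\nu,l}-Q_{\nu,l'}\|$ converges to a nonconstant polynomial. Integrating by parts away from its finitely many critical points gives
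$$\int_1^2e^{i(Q_{\nu,l}-Q_{\nu,l'})}\,w_l\overline{w_{l'}}\,dt\to0 .$$
Therefore $\|u_\nu\|^2_{L^2(1,2)}\to\sum_l\|w_l\|^2_{L^2(1,2)}$. This limit is positive by the identity theorem, which is a contradiction. $\square$
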